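# The Classical Lagrangian in Exponential Units: Sharp Bounds on the Failure of Duality in Difference-of-Convex Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study programs on a compact convex subset of $\mathbf R^n$ whose objective and constraints are differences of convex functions, possibly nonsmooth. The parameters are a linear term in the objective and the right-hand sides. We rewrite each constraint $g\le b$ as $e^{Kg}\le e^{Kb}$, form the classical Lagrangian, and keep explicit only the constraints that are slack at the optimum. Under the Mangasarian–Fromovitz condition, a saddle point exists at all parameters in a given box except a set of measure $O(K^{-1}\log K)$. With inequality constraints only, no constraint qualification is needed, and the exceptional feasible parameters have measure $O(K^{-1/(n+1)})$. Both rates are optimal as uniform bounds over the class. In both cases, for almost every feasible parameter and large $K$, the saddle point holds on the whole choice set exactly when the slack constraints are redundant. These results replace a theorem of Tarafdar (2010), which fails for the usual Lagrangian.

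## 1 Introduction

Increasing returns, quantity discounts and convex-concave labor services [17] lead to optimization problems that are neither convex nor smooth. One would still like to solve them by pricing each scarce resource and maximizing a classical Lagrangian, that is, one linear in the multipliers.

Tarafdar [23, Theorem 6] asserts that the classical Lagrangian has a saddle value whenever the objective is locally Lipschitz, the constraints are $C^1$, the feasible sets are uniformly compact, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at all optimal solutions. The Lagrangian in that paper is defined to be $-\infty$ off the feasible set. With this convention the assertion holds trivially, with zero multipliers. With the usual convention it is false (Example 3). An improvement must therefore begin by changing the statement.

Several remedies for the duality gap are known. Rockafellar [19] adds a quadratic term. With a norm in place of the quadratic, exactness is equivalent to calmness; see Peng, Kasimbeyli, Flores-Bazán and Yao [14] for a recent treatment. For smooth separable problems with many agents, Dey and Xu [4] give conditions under which the gap vanishes asymptotically.

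The work closest to ours changes the units of the constraints. Li [12], Xu [25], and Li and Sun [13] obtain saddle points by taking powers. Sun, Li and McKinnon [22] and Dolgopolik [5] treat families that include the exponential Lagrangian of Kort and Bertsekas [11]. These are results for a fixed problem, and they typically assume twice differentiability and second order conditions. Such conditions are known to be generic when the data are smooth enough for Sard's theorem (Spingarn and Rockafellar [21]) or semialgebraic (Drusvyatskiy, Ioffe and Lewis [6]). Those results do not say how large a change of units is needed.

In this paper the data are arbitrary differences of convex functions (DC) on a compact convex set. We assume no differentiability, semialgebraic structure or second order condition. We perturb the objective linearly, vary the right-hand sides, and price the binding constraints in exponential units with exponent $K$. Our main result, Theorem 8, bounds the measure of the feasible parameters in a box at which this produces no saddle point. The bound is of order
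$$\frac{\log K}{K}\ \text{ under MFCQ},\qquad K^{-1/(n+1)}\ \text{ for inequality constraints with no qualification}.$$
Corollary 9 determines, for almost every parameter, when the slack constraints can be released as well. To our knowledge, even the almost-everywhere existence of these saddle points is new for DC data.

Compared with the statement in [23], we allow nonsmooth constraints and, for inequalities, drop MFCQ. In return we change units, require DC data, and exclude some parameters. Example 3 and Proposition 10 show that none of these restrictions can simply be dropped, and that neither rate can be improved uniformly over the class.

The proof adapts the sliding form of the Alexandrov–Bakelman–Pucci estimate used by Cabré [1] and Savin [20]. Integral bounds on Hessian minors were used to prove second order differentiability by Fu [8], and were established for DC functions by Pokorný and Rataj [15]. We cannot apply those results to the value function, which need not be DC (see the proof of Proposition 10(d)). Instead we estimate Jacobians on the set of Kuhn–Tucker points. The use of monotonicity in place of a constraint qualification goes back to Clarke [2].

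Section 2 collects the tools. Section 3 develops the duality theory, and Section 4 gives applications. The longer proofs are in the Appendix.

## 2 Mathematical Preliminaries

We write $|x|$ for the Euclidean norm of a vector, $|X|$ for the outer Lebesgue measure of a subset of Euclidean space, and $|P|$ for the size of an index set. Also $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

### 2.1 Differences of Convex Functions

A function $\phi:\mathbf R^n\to\mathbf R$ is *$\beta$-DC* if $\phi=\phi^+-\phi^-$ with $\phi^\pm$ convex and $\beta$-Lipschitz. A difference of convex functions on an open convex neighborhood of a compact convex set agrees on that set with a $\beta$-DC function, for some $\beta$. DC functions include all $C^2$ functions, and the class is closed under sums, products, finite maxima and finite minima (Hartman [10]).

### 2.2 Determinants and Measure

We use the *area formula* [7, Section 3.3]: if $\Psi:\mathbf R^N\to\mathbf R^N$ is locally Lipschitz and $W$ is measurable, then
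$$\int_W|\det D\Psi|=\int_{\mathbf R^N}\#\big(W\cap\Psi^{-1}(x)\big)\,dx.$$

**Lemma 1** *Let $Q$ and $H$ be symmetric $n\times n$ matrices with $H$ positive definite and $-\rho H\preceq Q\preceq\rho H$, where $\rho>0$. For every $s\times n$ matrix $J$,*
$$\left|\det\begin{pmatrix}Q&J^T\\ J&0\end{pmatrix}\right|\le\rho^{\,n-s}\det H\,\det(JH^{-1}J^T).$$
*Empty determinants equal one.*

**Proof.** Both sides vanish if the rows of $J$ are dependent. Otherwise let the columns of $Z$ be an orthonormal basis of $\ker J$. In an orthonormal basis extending $Z$, the left side is seen to equal $\det(JJ^T)\,|\det Z^TQZ|$. The eigenvalues of $Z^TQZ$ relative to $\rho Z^THZ$ lie in $[-1,1]$. So the left side does not decrease when $Q$ is replaced by $\rho H$. After this replacement it equals the right side, by the Schur complement formula. ■

**Lemma 2** *Let $X\subset\mathbf R^n$ be compact and let $\phi,g,h$ be continuous on $X$. For almost every $(c,b',b'')$, the function $\phi(a)+c\cdot a$ has at most one maximizer on $\{a\in X:g(a)\le b',\ h(a)=b''\}$.*

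**Proof.** For fixed feasible $(b',b'')$ the maximum is a finite convex function of $c$, and every maximizer is a subgradient. So the maximizer is unique wherever this function is differentiable, which is for almost every $c$. The maximum is jointly upper semicontinuous in all parameters. Hence the set of nondifferentiability is Borel, and Fubini's theorem applies. ■

## 3 The Classical Lagrangian and Nonlinear Duality

Let $G=(g_1,\dots,g_p,h_1,\dots,h_q)$ and $m=p+q$. For $c\in\mathbf R^n$ and $b\in\mathbf R^m$ consider
$$V(c,b)=\max_{a\in D(b)}\{f(a)+c\cdot a\},\tag{3.0.1}$$
$$D(b)=\{a\in A:\ G_i(a)\le b_i\ (i\le p),\ \ G_i(a)=b_i\ (i>p)\}.$$
One may read $c$ as a vector of output prices and $b$ as an endowment. The pair $(c,b)$ is *feasible* if $D(b)\ne\emptyset$. Otherwise $V(c,b)=-\infty$. Two assumptions are maintained unless we say otherwise.

**Assumption 1:** $A\subset\mathbf R^n$ is nonempty, compact and convex.

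**Assumption 2:** $f,G_1,\dots,G_m$ are $\beta$-DC.

Fix closed cubes $C\subset\mathbf R^n$ and $B\subset\mathbf R^m$ with sides parallel to the axes, and put $\Omega=C\times B$. Let $B^\delta$ be the closed $\delta$-neighborhood of $B$ in the maximum norm. For $c\in C$, the oscillation of the objective on $A$ is at most
$$\omega=\big(2\beta+\max_C|c|\big)\operatorname{diam}A.$$
The letter $\Gamma$ denotes constants that depend only on $n,m,\beta,A,\Omega$. It may change from line to line.

### 3.1 The Min-Max Lagrangian

We first show that the original units do not work.

**Example 3** Maximize $e^a$ over $A=[-2,2]$ subject to $a\le s$ and $-a\le1$, with $s$ near $0$. The hypotheses of [23, Theorem 6] hold. At $s=0$ the solution is $a^*=0$, the value is $1$, and the only binding constraint has nonzero gradient. The classical Lagrangian is $L=e^a-\lambda_1a+\lambda_2(a+1)$. Averaging over $a=\pm1$ gives
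$$\max_AL\ge\cosh1+\lambda_2\ge\cosh 1>1\qquad\text{for all }\lambda\ge0.$$
So there is a duality gap. Since $L$ is strictly convex, the solution is not even a local maximizer of $L$, and this persists under all small changes of $(c,b)$. The step that fails in [23] is the passage from calmness to a saddle value. Calmness bounds the value function above by a cone, but not by an affine function.

For $K>0$ put
$$E_K(t)=\frac{e^{Kt}-1}{K}.$$
This function is nondecreasing in $K$, and $E_K(t)\ge\max\{t,-1/K\}$. The constraint $G_i\le b_i$ is equivalent to $e^{KG_i}\le e^{Kb_i}$, which up to a positive constant factor is $E_K(G_i-b_i)\le0$. We write each equality as two inequalities. The classical Lagrangian of the resulting problem is
$$\begin{aligned}L_K(a,\nu)=f(a)+c\cdot a&-\sum_{i\le p}\lambda_iE_K(G_i(a)-b_i)\\&-\sum_{i>p}\Big[\mu_i^+E_K(G_i(a)-b_i)+\mu_i^-E_K(b_i-G_i(a))\Big],\end{aligned}\tag{3.1.1}$$
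with multipliers $\nu=(\lambda,\mu^+,\mu^-)\ge0$. The objective, the choice variables and the feasible set are unchanged.

Let $D(b)\subset X\subset A$. A pair $(a^*,\nu^*)$ with $a^*\in X$ and $\nu^*\ge0$ is a *saddle point on $X$* if
$$L_K(a,\nu^*)\le L_K(a^*,\nu^*)\le L_K(a^*,\nu)\qquad(a\in X,\ \nu\ge0).$$
Equivalently, $a^*$ is feasible, the constraints that are slack at $a^*$ have zero multipliers, and $a^*$ maximizes $L_K(\cdot,\nu^*)$ on $X$. In that case $a^*$ solves (3.0.1) and
$$V(c,b)=\min_{\nu\ge0}\max_{a\in X}L_K(a,\nu).\tag{3.1.2}$$

A slack constraint has price zero, so it cannot be enforced by its multiplier. We therefore begin by keeping such constraints in the domain. For $a^*\in D(b)$ let
$$A(a^*)=\{a\in A:\ G_i(a)\le b_i\text{ for every }i\le p\text{ with }G_i(a^*)<b_i\}.$$
This set contains $D(b)$ and a neighborhood of $a^*$ in $A$. It equals $A$ when all constraints bind.

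**Definition 4** A feasible pair $(c,b)$ is *$K$-regular* if $L_K$ has a saddle point $(a^*,\nu^*)$ on $A(a^*)$ for some $a^*\in D(b)$. The set of feasible pairs that are not $K$-regular is denoted by $\mathcal N_K$.

Since $E_K$ is nondecreasing in $K$, a saddle point for $K$ remains one for every larger exponent. Thus $\mathcal N_K$ decreases with $K$.

### 3.2 Constraint Qualifications

We say that *MFCQ holds at* a feasible pair $(c,b)$ if every optimal solution $a^*$ has the following properties:

1. $a^*$ lies in the interior of $A$, and $G$ is $C^1$ near $a^*$.
2. The vectors $\nabla h_j(a^*)$ are linearly independent.
3. Some vector $v$ orthogonal to all of them has $\nabla g_i(a^*)\cdot v<0$ for every binding inequality.

We use MFCQ only through the next condition, which also makes sense for nonsmooth constraints and boundary solutions.

**Assumption 3** (imposed only where stated)**:** There are $\kappa,\delta>0$ such that, for every $c\in C$, the function $V(c,\cdot)$ is finite and $\kappa$-Lipschitz on $B^\delta$.

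The following is well known; compare Gauvin and Dubeau [9].

**Proposition 5** *If MFCQ holds at $(\bar c,\bar b)$, then near this pair $V$ is finite and Lipschitz in $b$, uniformly in $c$. If MFCQ holds throughout $\Omega$, then Assumption 3 holds.*

**Proof.** Robinson's stability theorem [18] gives, for each solution $\bar a$, a constant $\gamma$ such that
$$\operatorname{dist}(a,D(u))\le\gamma|u-u'|$$
whenever $u,u'$ are near $\bar b$ and $a\in D(u')$ is near $\bar a$. Taking $a=\bar a$ and $u'=\bar b$ shows that $V$ is finite near $(\bar c,\bar b)$ and lower semicontinuous at that point. Hence solutions for nearby parameters lie near the compact solution set of $(\bar c,\bar b)$, and a finite cover provides a common $\gamma$. Applying the estimate to a solution for $(c,u')$ gives
$$V(c,u')-V(c,u)\le(2\beta+|c|)\gamma|u-u'|.$$
The last assertion follows from the compactness of $\Omega$ and the convexity of $B^\delta$. ■

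### 3.3 A Multiplier Rule

We produce saddle points from an auxiliary problem. Fix $k\ge3$ and define nonnegative convex functions
$$\theta_i(t)=\frac{e^{kt_+}-1}{k^2}\quad(i\le p),\qquad\theta_i(t)=\frac{kt^2}{2}\quad(i>p).$$
For $y\in\mathbf R^m$ put
$$F(a;c,y)=f(a)+c\cdot a-\sum_i\theta_i(G_i(a)-y_i),\qquad\Phi(c,y)=\max_{a\in A}F(a;c,y).\tag{3.3.1}$$
To a maximizer $a$ we attach $t_i=G_i(a)-y_i$, an *endowment* $b$, and *prices* $\pi$:
$$\begin{aligned}b_i&=\max\{G_i(a),y_i\},&\pi_i&=e^{kt_i}/k&&(i\le p),\\ b_i&=G_i(a),&\pi_i&=k|t_i|&&(i>p).\end{aligned}$$
Then $a\in D(b)$ and $\theta_i(b_i-y_i)=\theta_i(t_i)$. Since $\theta_i$ is nondecreasing for $i\le p$,
$$V(c,u)-\sum_i\theta_i(u_i-y_i)\le\Phi(c,y)\quad\text{for all }u,\text{ with equality at }u=b.\tag{3.3.2}$$
We call the maximizer *clear* if $|t_i|\ge1/k$ for all $i\le p$.

**Proposition 6** *If $a$ is a clear maximizer in (3.3.1) with endowment $b$, then $(c,b)$ is $2k$-regular.*

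**Proof.** Put $K=2k$. Take $a'\in A(a)$ and let $d_i=G_i(a')-b_i$. We bound the change in each penalty term when $a$ is replaced by $a'$.

If $i\le p$ and $t_i<0$, the constraint is slack and $b_i=y_i$. The penalty is zero at both points, and we take $\lambda_i=0$.

If $i\le p$ and $t_i\ge1/k$, the constraint binds. Take $\lambda_i=\pi_i\ge2/k$. Then
$$\theta_i(t_i+d_i)-\theta_i(t_i)=\max\Big\{\lambda_iE_k(d_i),\ \frac1{k^2}-\frac{\lambda_i}{k}\Big\}\le\lambda_i\max\Big\{E_k(d_i),-\frac1K\Big\}\le\lambda_iE_K(d_i).$$

If $i>p$, take $\mu_i^\pm=\frac12+(\pm kt_i)_+$. We have $E_K(\pm d)\ge\pm d$ and $E_K(d)+E_K(-d)\ge Kd^2$. Therefore
$$\theta_i(t_i+d_i)-\theta_i(t_i)=kt_id_i+\tfrac k2d_i^2\le\mu_i^+E_K(d_i)+\mu_i^-E_K(-d_i).$$

Combining these bounds with $F(a';c,y)\le F(a;c,y)$ gives $L_K(a',\nu)\le f(a)+c\cdot a=L_K(a,\nu)$. ■

### 3.4 Nonlinear Duality

For compact $T\subset\Omega$ define the *contact set*
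$$S(T)=\{(c,b):\ b\text{ is the endowment of a clear maximizer for some }(c,y)\in T\}.$$
It is compact, and by Proposition 6 it consists of $2k$-regular pairs. The key estimate says that passing from $T$ to $S(T)$ loses little measure.

**Theorem 7** *Let $k\ge3$ and $\Lambda\ge1$, and suppose that*
$$\eta:=\frac{\log k+2\Lambda+4q\Lambda^2}{k}\le1.$$
*Let $T\subset\Omega$ be compact. Suppose that for every $(c,y)\in T$, all prices of all maximizers in (3.3.1) are less than $\Lambda$. Then $S(T)\subset C\times B^\eta$ and*
$$|S(T)|\ge|T|-\Gamma\Lambda^{n-1}\eta.$$

**Proof.** See the Appendix. ■

We now come to the main result.

**Theorem 8** *Let Assumptions 1 and 2 hold, and let $K\ge2$.*

*(i) Under Assumption 3, and in particular if MFCQ holds throughout $\Omega$,*
$$|\mathcal N_K\cap\Omega|\le\Gamma'\,\frac{\log K}{K},$$
*where $\Gamma'$ depends only on $n,m,\beta,A,\Omega,\kappa,\delta$.*

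*(ii) If $q=0$, then with no constraint qualification,*
$$|\mathcal N_K\cap\Omega|\le\Gamma K^{-1/(n+1)}.$$

*At every feasible pair outside $\mathcal N_K$, formula (3.1.2) holds with $X=A(a^*)$ for some solution $a^*$. Almost every pair at which MFCQ holds is $K$-regular for all large $K$. If $q=0$, so is almost every feasible pair.*

**Proof.** Put $k=K/2$. By enlarging the constants we may assume that $k$ is large.

(i) Let $(c,y)\in\Omega$, and let $b$ be the endowment of a maximizer. Taking $u=y$ in (3.3.2) gives
$$\sum_i\theta_i(b_i-y_i)\le V(c,b)-V(c,y)\le\omega.$$
As $b_i\ge y_i$ for $i\le p$, it follows that for large $k$
$$|b_i-y_i|\le\max\Big\{\frac{\log(1+\omega k^2)}{k},\sqrt{\frac{2\omega}{k}}\Big\}<\delta.$$
So $V(c,\cdot)$ is $\kappa$-Lipschitz near $b$. Because $b$ maximizes the left side of (3.3.2), we get $|\theta_i'(b_i-y_i)|\le\kappa$ whenever this derivative exists. Hence $\pi_i\le\kappa$ if $i>p$ or $t_i>0$. In the remaining case $\pi_i\le1/k$.

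Apply Theorem 7 with $T=\Omega$ and $\Lambda=\kappa+1$. Both $\Omega$ and $S(\Omega)$ lie in $C\times B^\eta$, so
$$|\mathcal N_K\cap\Omega|\le|C\times B^\eta|-|S(\Omega)|\le|C|\,|B^\eta\setminus B|+\Gamma\Lambda^{n-1}\eta\le\Gamma'\frac{\log K}{K}.$$

(ii) The set of feasible endowments is the closed set $U=G(A)+\mathbf R^p_+$. Put $\Omega_U=C\times(B\cap U)$ and $\Lambda=k^{1/(n+1)}$. Since $\log k\le(n+1)\Lambda$, we have $\eta\le(n+3)\Lambda/k$. Thus
$$\eta\le\Lambda^{n-1}\eta\le(n+3)/\Lambda,$$
and $\eta\le1$ for large $k$.

Let $Z_i$ be the compact set of $(c,y)\in\Omega_U$ for which some maximizer has $\pi_i\ge\Lambda$. Such a maximizer has $t_i>0$, so $\pi_i=\theta_i'(t_i)$. Keeping it fixed while increasing $y_i$ shows that $\partial\Phi/\partial y_i\ge\Lambda$ at every point of $Z_i$ where this derivative exists.

The function $\Phi(c,\cdot)$ is locally Lipschitz and nondecreasing. On $U$ it lies between the minimum and the maximum of the objective on $A$. Each line parallel to the $i$-th axis meets $B\cap U$ in an interval, and the integral of $\partial\Phi/\partial y_i$ over that interval is at most $\omega$. By Fubini's theorem, $|Z_i|\le\Gamma/\Lambda$.

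Choose a compact $T\subset\Omega_U\setminus\bigcup_iZ_i$ with $|T|\ge|\Omega_U|-\Gamma/\Lambda$. Both $\Omega_U$ and $S(T)$ lie in $C\times(B^\eta\cap U)$. Theorem 7 now gives
$$|\mathcal N_K\cap\Omega|\le|\Omega_U|+|C|\,|B^\eta\setminus B|-|T|+\Gamma\Lambda^{n-1}\eta\le\Gamma/\Lambda.$$

For the last assertions, let $K\to\infty$ and cover the relevant parameters by countably many boxes. Under MFCQ, Proposition 5 lets us choose boxes that satisfy Assumption 3. ■

Say that the slack constraints are *redundant* at a solution $a^*$ if $a^*$ remains optimal when all of them are deleted. This is automatic for convex programs, and for any program in which all constraints bind.

**Corollary 9** *Let Assumptions 1 and 2 hold.*

*(a) If the classical Lagrangian has a saddle point $(a^*,\nu^*)$ on $A$ after some strictly increasing change of units in the constraints, then the slack constraints are redundant at $a^*$.*

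*(b) Let $q=0$ and $K\ge2$. Outside a subset of $\Omega$ of measure at most $\Gamma K^{-1/(n+1)}$, the Lagrangian $L_K$ has a saddle point on $A$ if and only if the slack constraints are redundant at some solution.*

*(c) For almost every feasible $(c,b)$ such that $q=0$ or MFCQ holds, the solution is unique, and $L_K$ has a saddle point on $A$ for all large $K$ if and only if the slack constraints are redundant at that solution.*

**Proof.** (a) The slack constraints have zero multipliers. So at every point of $A$ that satisfies the other constraints, the objective is at most the Lagrangian, which is at most $V(c,b)$.

(b) and (c) Necessity follows from (a). For sufficiency, consider the $2^p$ subproblems obtained by deleting inequality constraints. By Lemma 2, outside a null set each has at most one solution.

Suppose that the slack constraints are redundant at $a^*$. Then $a^*$ is the unique solution of the subproblem without them, and all constraints of that subproblem bind. It satisfies MFCQ if the original problem does. If it is $K$-regular, it has a saddle point on $A$. Giving zero multipliers to the deleted constraints then yields a saddle point of $L_K$ on $A$.

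It remains to apply Theorem 8 to each subproblem and to use Fubini's theorem in the deleted coordinates of $b$. A subproblem with no constraints is always $K$-regular. ■

#### 3.4.1 Sharpness

**Proposition 10** *There are examples with $p=1$ and $q=0$ that have the following properties.*

*(a) For each integer $K\ge8$ there is a problem with $n=1$, satisfying Assumptions 1–3 and MFCQ on $\Omega$, for which*
$$|\mathcal N_K\cap\Omega|\ge\frac{\log(K/4)}{16K}.$$
*Here $A,\beta,\Omega,\kappa,\delta$ do not depend on $K$.*

*(b) For each $n\ge1$ and each $K=(4N)^{n+1}$ with $N\ge2$ an integer, there is a problem satisfying Assumptions 1 and 2 for which*
$$|\mathcal N_K\cap\Omega|\ge2^{-2n-1}K^{-1/(n+1)}.$$
*Here $A,\beta,\Omega$ do not depend on $K$.*

*(c) There is a problem with a linear constraint, satisfying MFCQ on $\Omega$, whose objective is $C^{1,\alpha}$ for every $\alpha<1$ but not DC, and for which almost no pair in $\Omega$ is $K$-regular for any $K$.*

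*(d) There is a problem with $n=5$ and a linear constraint, satisfying Assumptions 1 and 2, such that for almost every $b\in(0,1)$ the pair $(0,b)$ satisfies MFCQ but is not $K$-regular for any $K$.*

**Proof.** See the Appendix. ■

Parts (a) and (b) concern bounds that are uniform over the class, as those of Theorem 8 are. An individual problem may do better. Part (c) shows that Theorem 8 does not extend to all the Lipschitz objectives of [23]. Part (d) shows that it is not enough to vary the endowment alone.

## 4 Applications

In this section $q=0$.

### 4.1 Shadow Prices and an Envelope Inequality

**Corollary 11** *Let $(a^*,\lambda)$ be a saddle point of $L_K$ on $A(a^*)$. If $d_i\le0$ for every slack constraint, then*
$$V(c,b+d)\le V(c,b)+\sum_i\lambda_iE_K(d_i).$$
*Moreover, $\lambda_i=\partial V/\partial b_i$ whenever this derivative exists.*

**Proof.** Apply the saddle inequality on $D(b+d)\subset A(a^*)$. For a binding constraint $d_i$ may have either sign, and $E_K'(0)=1$, which gives the derivative. For a slack constraint, a small decrease in $b_i$ leaves $V$ unchanged, and $\lambda_i=0$. ■

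Thus the multipliers in (3.1.1) are the ordinary shadow prices. By Theorem 8, at almost every feasible parameter of a DC economy they also bound the gain from finite changes in the scarce resources, once $K$ is large.

### 4.2 Power Units

**Corollary 12** *Let $\psi$ be $C^2$ with $\psi'>0$ and $\psi''\ge K\psi'$ on an interval containing every $g_i(A)$ and every $b_i$. If $L_K$ has a saddle point on $X$, then so does the classical Lagrangian for the constraints $\psi(g_i)\le\psi(b_i)$.*

**Proof.** The function $e^{-Kt}\psi'(t)$ is nondecreasing. Integrating gives $\psi(b_i+d)-\psi(b_i)\ge\psi'(b_i)E_K(d)$ for either sign of $d$. Use the multipliers $\lambda_i/\psi'(b_i)$. ■

This is Pratt's comparison of risk aversion [16]. If all $g_i$ and $b_i$ take values in $(0,M]$, it applies to $\psi(t)=t^r$ with $K=(r-1)/M$. So the bounds of Theorem 8 also hold when the constraints are raised to a power, as in [13, 25]. They are of order $r^{-1}\log r$ under MFCQ and $r^{-1/(n+1)}$ without it.

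### 4.3 Lotteries

A classical duality gap reflects a gain from randomizing when constraints need only hold on average. In Example 3, a fair lottery over $a=\pm1$ beats every feasible choice. The gain disappears when resource use is assessed with enough risk aversion.

**Corollary 13** *Suppose that $L_K$ has a saddle point on $X$. Let $\tilde a$ be a random choice in $X$ whose certainty equivalents satisfy $K^{-1}\log\mathbb E\,e^{Kg_i(\tilde a)}\le b_i$ for all $i$. Then $\mathbb E[f(\tilde a)+c\cdot\tilde a]\le V(c,b)$.*

**Proof.** Take expectations in $L_K(\tilde a,\nu^*)\le V(c,b)$. ■

In a DC economy in which all resource constraints bind, such lotteries can therefore help only on a subset of $\Omega$ of measure $O(K^{-1/(n+1)})$. Under MFCQ the bound is $O(K^{-1}\log K)$.

## 5 Appendix

### Proof of Theorem 7

The price bound gives $0\le b_i-y_i\le k^{-1}\log(k\Lambda)$ for $i\le p$, and $|b_i-y_i|\le\Lambda/k$ for $i>p$. Hence $S(T)\subset C\times B^\eta$. We prove the measure estimate in five steps.

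*Step 1: Smoothing.* Mollify $f^\pm$ and $G_i^\pm$ at radius $1/r$ with a nonnegative symmetric kernel. The results are smooth, convex and $\beta$-Lipschitz, and they converge uniformly as $r\to\infty$.

Let $\zeta_r$ be the mollification of $r\operatorname{dist}(\cdot,A)$ at radius $r^{-2}$, and put $\chi_r=\zeta_r^2$. Both functions are smooth, convex and nonnegative. We have $\chi_r\ge r^2\operatorname{dist}(\cdot,A)^2$ everywhere, and $\chi_r\le r^{-2}$ on $A$.

Let $F_r$ be the function $F$ formed with the mollified data, minus $\chi_r$. It attains its maximum over $\mathbf R^n$. Define endowments, prices, clear maximizers and the contact set $S_r$ of $T$ as before.

Suppose that $(c_r,y_r)\in T$ converges to $(c,y)$ along a subsequence, and that $a_r$ maximizes $F_r(\cdot;c_r,y_r)$. Comparison with a fixed point of $A$ shows that $\operatorname{dist}(a_r,A)\to0$. Pass to a further subsequence with $a_r\to a\in A$. For every $a'\in A$,
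$$F(a';c,y)\le\liminf_rF_r(a_r;c_r,y_r)=F(a;c,y)-\limsup_r\chi_r(a_r).$$
So $a$ is a maximizer in (3.3.1), and the choice $a'=a$ shows that $\chi_r(a_r)\to0$.

Since $T$ is compact, two conclusions follow. First, for large $r$, every maximizer of $F_r$ for a parameter in $T$ satisfies
$$\operatorname{dist}(a,A)\le1,\qquad\max_i\pi_i<\Lambda,\qquad\chi_r(a)\le\frac1{2(1+m\Lambda)}.\tag{5.0.1}$$
Second, being clear is a closed condition, so every neighborhood of the compact set $S(T)$ contains $S_r$ for large $r$. Thus $|S(T)|\ge\limsup_r|S_r|$.

It is therefore enough to prove the estimate for $S_r$, with $\Gamma$ independent of $r$. We fix a large $r$ and drop it from the notation for the data.

*Step 2: The Kuhn–Tucker points.* Parameterize the graph of $\partial\theta_i$ by $z_i\mapsto(t_i(z_i),\lambda_i(z_i))$, $z_i\in\mathbf R$. For $i>p$ take $\lambda_i=z_i$ and $t_i=z_i/k$. For $i\le p$ take
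$$\lambda_i=(z_i)_+,\qquad t_i=\begin{cases}z_i,&z_i\le0,\\0,&0\le z_i\le1/k,\\k^{-1}\log(kz_i),&z_i\ge1/k.\end{cases}$$
Let $\sigma_i=(z_i)_-$ for $i\le p$, and $\sigma_i=0$ otherwise. Define
$$c(a,z)=\nabla\chi(a)-\nabla f(a)+\sum_i\lambda_i\nabla G_i(a),\tag{5.0.2}$$
and the locally Lipschitz maps
$$\Psi(a,z)=\big(c(a,z),\,G(a)-t(z)\big),\qquad\Psi_0(a,z)=\big(c(a,z),\,G(a)+\sigma(z)\big).$$

Let $W$ be the compact set of $(a,z)$ such that $\Psi(a,z)\in T$ and $a$ maximizes $F_r(\cdot;\Psi(a,z))$. By the first order condition and the sum and chain rules [3, Section 2.3], every maximizer satisfies (5.0.2) for some $\lambda_i\in\partial\theta_i(G_i(a)-y_i)$. Hence $\Psi(W)=T$.

On $W$ we have $|\lambda_i|\le\Lambda$, and $\Psi_0(a,z)=(c,b)$, where $b$ is the endowment. The clear maximizers correspond to the subset $W_1\subset W$ on which $z_i\notin(-1/k,e/k)$ for all $i\le p$. In particular $\Psi_0(W_1)\subset S_r$.

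Discard the null set on which $z_i\in\{0,1/k\}$ for some $i\le p$. At any other point put
$$I=\{i\le p:z_i>0\}\cup\{p+1,\dots,m\},\qquad Q=D^2\chi-D^2f+\sum_i\lambda_iD^2G_i.$$
For $P\subset I$ let $J_P$ be the matrix with rows $\nabla G_i(a)$, $i\in P$, and let
$$\Delta_P=\det\begin{pmatrix}Q&J_P^T\\J_P&0\end{pmatrix}.$$
For $i\notin I$, the $z_i$-column of both $D\Psi$ and $D\Psi_0$ is minus the $(n+i)$-th unit vector. Expanding along these columns gives $|\det D\Psi_0|=|\Delta_I|$ and
$$|\det D\Psi|=\left|\det\begin{pmatrix}Q&J_I^T\\J_I&-\operatorname{diag}(t_i')\end{pmatrix}\right|\le|\Delta_I|+\sum_{P\subsetneq I}|\Delta_P|\prod_{i\in I\setminus P}t_i'.$$
By the area formula,
$$|T|\le\int_{W_1}|\Delta_I|+\int_{W\setminus W_1}|\Delta_I|+\int_W\sum_{P\subsetneq I}|\Delta_P|\prod_{i\in I\setminus P}t_i'.\tag{5.0.3}$$

*Step 3: The first integral is at most $|S_r|$.* By the area formula, it suffices to show that almost every $(c,b)$ has at most one $\Psi_0$-preimage in $W_1\cap\{\Delta_I\ne0\}$.

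Let $(a,z)$ be such a preimage. By the argument for (3.3.2), $a$ maximizes $f(a')-\chi(a')+c\cdot a'$ among the points within distance $1$ of $A$ that satisfy the constraints with right-hand side $b$. By Lemma 2, this determines $a$ for almost every $(c,b)$. Then $\sigma=b-G(a)$ determines $I$ and the coordinates $z_i$ with $i\notin I$. Finally, $\Delta_I\ne0$ forces the rows of $J_I$ to be independent. So (5.0.2) determines $z_i=\lambda_i$ for $i\in I$.

*Step 4: A pointwise bound.* For $(a,z)\in W$ and $P\subset I$ put
$$\rho=1+\sum_i|\lambda_i|,\qquad\rho_P=1+\sum_{i\notin P}|\lambda_i|,$$
$$R_\lambda(a)=\frac{|a|^2}2+\sum_i(G_i^++G_i^-)(a)+\frac{(f^++f^-+\chi)(a)}{\rho},\qquad H=D^2R_\lambda(a).$$
Then $H\succeq\mathrm{Id}$ and $-\rho H\preceq Q\preceq\rho H$. By (5.0.1) we have $4\chi\le2/\rho$, so
$$H\succeq\frac{D^2\chi}{\rho}\succeq\frac2\rho\nabla\zeta\nabla\zeta^T\succeq4\chi\,\nabla\zeta\nabla\zeta^T=\nabla\chi\nabla\chi^T.$$
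Therefore $|H^{-1/2}\nabla\chi|\le1$. Equation (5.0.2) now gives
$$|H^{-1/2}J_P^T\lambda_P|\le1+|c|+2\beta\rho_P\le\Gamma\rho_P.$$

All eigenvalues of $J_PH^{-1}J_P^T$ are at most $4m\beta^2$. If $\lambda_P\ne0$, the last display shows that the smallest is at most $\Gamma\rho_P^2/|\lambda_P|^2$. Since $\rho=\rho_P+\sum_{i\in P}|\lambda_i|$, in all cases
$$\det(J_PH^{-1}J_P^T)\le\Gamma\rho_P^2/\rho^2.$$
Lemma 1 and the bound $\rho\le(1+m)\Lambda$ yield
$$|\Delta_P|\le\Gamma\rho^{\,n-|P|-2}\rho_P^2\det H\le\Gamma\Lambda^{n-1}\frac{\rho_P^2}{\rho^{|P|+1}}\det H.\tag{5.0.4}$$

*Step 5: Integration.* Fix $I$ and $P$, of which there are finitely many. We integrate first in the coordinates $z_i$ with $i\notin I$, then in $a$, and last in $\lambda_I=z_I$.

For fixed $a$ and $i\notin I$, the coordinate $z_i=G_i(a)-y_i$ lies in an interval whose length is the side of $B$. The right side of (5.0.4) does not depend on these coordinates, so they contribute a factor $\Gamma$.

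For fixed $\lambda$, (5.0.1) and (5.0.2) confine $a$ to the set
$$X_\lambda=\Big\{a:\operatorname{dist}(a,A)\le1,\ |\nabla\chi(a)|\le\max_C|c|+2\beta\rho\Big\}.$$
On this set $|\nabla R_\lambda|\le\Gamma$. The map $\nabla R_\lambda$ is injective, because $R_\lambda$ is strongly convex. Hence
$$\int_{X_\lambda}\det H\,da=|\nabla R_\lambda(X_\lambda)|\le\Gamma.\tag{5.0.5}$$

For the multipliers, scaling gives
$$\int_{\mathbf R^P}\frac{\rho_P^2}{\rho^{|P|+1}}\,d\lambda_P\le\Gamma\rho_P\le\Gamma\prod_{i\in I\setminus P}(1+|\lambda_i|),$$
which also holds for empty $P$. For $i\in I\setminus P$, the integral of $(1+|\lambda_i|)t_i'$ over the range of $\lambda_i$ is at most
$$\int_{1/k}^\Lambda\frac{1+s}{ks}\,ds\le\eta\quad(i\le p),\qquad\frac{2\Lambda(1+\Lambda)}k\le\eta\quad(i>p).$$
So the term indexed by $P\subsetneq I$ in (5.0.3) is at most $\Gamma\Lambda^{n-1}\eta^{|I\setminus P|}\le\Gamma\Lambda^{n-1}\eta$.

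For the second integral in (5.0.3), use (5.0.4) with $P=I$, so that $\rho_P=1$. On $W\setminus W_1$, some $i\le p$ has $z_i\in(-1/k,0)$ or $z_i\in(0,e/k)$. In the first case the $z_i$-integration contributes a factor $1/k$, and $\rho^{-|I|-1}$ is integrable in $\lambda_I$. In the second case $\lambda_i$ ranges over an interval of length $e/k$, and the integral of $\rho^{-|I|-1}$ in the other multipliers is bounded uniformly in $\lambda_i$. Together with (5.0.5), this bounds the second integral by $\Gamma\Lambda^{n-1}/k$.

Substituting in (5.0.3) gives $|T|\le|S_r|+\Gamma\Lambda^{n-1}\eta$. ■

### Proof of Proposition 10

In each example the constraint binds at every solution under discussion, so $A(a^*)=A$.

**(a)** Take $A=[-1,2]$, $C=[\frac12,1]$, $B=[0,1]$, $g(a)=a$, and on $A$ let
$$f(a)=-\frac{a^2}2+\frac1{2K}\operatorname{dist}(a,K^{-1}\mathbf Z).$$
The size and total variation of $f'$ on $A$ are bounded independently of $K$, so $\beta$ can be fixed. Assumption 3 holds with $\kappa=4$ and $\delta=\frac12$. The objective is strictly increasing for $a<c-1/(2K)$, so all solutions are interior and MFCQ holds.

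Fix $c\in C$ and an integer $j$ with $1\le j\le cK-1$. Put $t=j/K$ and $w=c-t\ge1/K$. Let
$$b=t-d,\qquad0<d\le\frac1{8K^2w}\le\frac1{8K}.$$
The solution is $a^*=b$. At a saddle point the multiplier must equal the slope of the objective there, so
$$\lambda=w+d-\frac1{2K}\le w-\frac3{8K}.$$
Moving from $b$ to $t+d$ raises the objective by $2wd$. Since $e^x-1\le x(1+x)$ on $[0,1]$, the move costs
$$\lambda E_K(2d)\le2d(\lambda+2Kdw)\le2d\Big(w-\frac3{8K}+\frac1{4K}\Big)<2wd.$$
So $(c,b)\in\mathcal N_K$. These intervals of $b$ are disjoint, and their total length is
$$\sum_j\frac1{8K(cK-j)}\ge\frac{\log(cK/2)}{8K}\ge\frac{\log(K/4)}{8K}.$$
Integrating over $c$ proves (a).

**(b)** Let $M=4N$, $A=[0,1]^n$, $C=[1,2]^n$, $B=[0,1]$ and $f=0$. Put $Y_j=M^{-j}\{0,\dots,N-1\}$ and $Y=\prod_jY_j$, and define
$$g(a)=\frac1M\sum_{j=1}^n\big[a_j+9\operatorname{dist}(a_j,Y_j)\big].$$
After division by $M$, each summand is piecewise linear with fewer than $2N$ kinks, each of size $18/M$. So $\beta$ depends only on $n$.

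Order $Y$ lexicographically. If $w$ has positive entries and $\max_jw_j\le4\min_jw_j$, then $x\mapsto w\cdot x$ is strictly increasing on $Y$, because $4\sum_{i>j}(N-1)M^{-i}<M^{-j}$. This applies to $w=\mathbf 1=(1,\dots,1)$ and to $w=c-\frac14\mathbf 1$.

Let $x<x'$ be consecutive points of $Y$ that differ only in the last coordinate. Then $g(x')-g(x)=1/K$. Take $b=g(x)+s/K$ with $0<s<1$. The constraint binds at every solution, since the only local maximizer of $c\cdot a$ on $A$ is $\mathbf 1$, which is infeasible.

For feasible $a$, let $\hat x\in Y$ be a coordinatewise nearest point, and put $D=\sum_j|a_j-\hat x_j|$. Then $\mathbf 1\cdot\hat x+8D\le Mb<\mathbf 1\cdot x'$, so $\hat x\le x$ in the lexicographic order. Consequently
$$c\cdot a\le c\cdot\hat x+2D\le\big(c-\tfrac14\mathbf 1\big)\cdot\hat x+\tfrac14Mb\le c\cdot x+\tfrac s4M^{-n}.$$

Now put $\tau=(e^s-1)/(e-1)>s/2$. Then $(1-\tau)E_K(g(x)-b)+\tau E_K(g(x')-b)=0$. For every multiplier, therefore,
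$$\max_AL_K\ge(1-\tau)\,c\cdot x+\tau\,c\cdot x'\ge c\cdot x+\tfrac s2M^{-n}>V(c,b).$$
There are $N^{n-1}(N-1)$ such disjoint intervals of $b$, each of length $1/K$. Their total length is at least $2^{-2n-1}/M$, which proves (b).

**(c)** Let $N_j=2\pi\,2^{j^2}$ and
$$\varphi(t)=\tfrac34t+\varepsilon\sum_{j\ge1}10^jN_j^{-2}\cos(N_jt).$$
Since $\sum_j10^jN_j^{\alpha-1}<\infty$, this function is $C^{1,\alpha}$ for every $\alpha<1$. Choose $\varepsilon>0$ so small that $\frac12\le\varphi'\le1$.

For almost every $b\in(0,1)$, the binary digits in positions $r^2+1,r^2+2,r^2+3$ are $1,0,0$ for infinitely many $r$, by the second Borel–Cantelli lemma. For these $r$ we have $\cos(N_rb)\le-\frac12$.

Take the second difference with step $d=\pi/N_r$. The terms with $j>r$ vanish by periodicity, and a term with $j<r$ contributes at most $\varepsilon10^jd^2$ in absolute value. Hence
$$\frac{\varphi(b+d)+\varphi(b-d)-2\varphi(b)}{d^2}\ge\varepsilon10^r\Big(\frac2{\pi^2}-\frac19\Big)\longrightarrow\infty.$$
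On the other hand, $E_K(d)+E_K(-d)=O(d^2)$. So for almost every $b\in(0,1)$ there are no $\lambda$ and $K$ with
$$\varphi(u)\le\varphi(b)+\lambda E_K(u-b)\qquad\text{for all }u\in[0,1].\tag{5.0.6}$$
The same is true after adding any linear function to $\varphi$.

Take $A=[-1,2]$, $f=\varphi$, $g(a)=a$ and $\Omega=[0,1]^2$. The solution is $a^*=b$, MFCQ holds, and almost no pair is $K$-regular for any $K$. By Theorem 8, $f$ is not DC.

**(d)** We realize $\varphi$ as the value function of a DC problem, by a construction in the spirit of Whitney [24]. Let $Z\subset[0,1]^4$ be the fourth power of the Cantor set $\{\sum_j3\epsilon_j4^{-j}:\epsilon_j\in\{0,1\}\}$. The four digits of $z\in Z$ at level $j$ encode an integer $w_j\in\{0,\dots,15\}$. The map $\gamma(z)=\sum_jw_j16^{-j}$ takes $Z$ onto $[0,1]$.

If $z$ and $z'$ first differ at level $j$, then $|z-z'|\ge2\cdot4^{-j}$ and $|\gamma(z)-\gamma(z')|\le16^{1-j}$. Thus
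$$|\gamma(z)-\gamma(z')|\le4|z-z'|^2.$$
For $x\in\mathbf R^4$ define
$$\hat g(x)=\min_{z\in Z}\{\gamma(z)+16|x-z|^2\},\qquad\hat f(x)=\max_{z\in Z}\{\varphi(\gamma(z))-8|x-z|^2\}.$$
Both functions are DC, since $\hat g-16|x|^2$ is concave and $\hat f+8|x|^2$ is convex. On $Z$ they equal $\gamma$ and $\varphi\circ\gamma$.

Using $\frac12\le\varphi'\le1$ and $|z-z'|^2\le2|x-z|^2+2|x-z'|^2$, we get
$$\varphi(\gamma(z))-8|x-z|^2\le\varphi(\gamma(z'))+8|x-z'|^2\le\varphi\big(\gamma(z')+16|x-z'|^2\big).$$
Hence $\hat f\le\varphi\circ\hat g$.

On $A=[-1,2]^5$ take the DC objective $f(t,x)=\hat f(x)-|t-\hat g(x)|$ and the constraint $t\le b$. Then $f(t,x)\le\varphi(t)$, with equality at every point $(\gamma(z),z)$. So $V(0,b)=\varphi(b)$ for $b\in[0,1]$, and every solution has $t=b$.

If $x$ lies on the boundary of $[-1,2]^4$, then $f\le\varphi(1)-8<\varphi(0)$. All solutions are therefore interior, and MFCQ holds. The saddle inequality at the points $(\gamma(z),z)$ would give (5.0.6), which fails for almost every $b$. ■
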